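# Adaptive Wage Setting under Moving Floors and Caps

Claude

*Autonomous unpublished manuscript*

**What Regulation Costs a Monopsonist Who Is Still Learning**

## 1 Introduction

### Motivation

- In the monopsony wage setting problem (GMP) of [Gonzalez, 2023], a firm without priors makes offers to $K$ workers and has regret $\tilde{\mathcal O}(K^{2/3})$. A minimum wage enters as one fixed restriction $[m,1]$.
- Legal minima differ by age, region and date, so the restriction changes from one worker to the next.
- The firm must then learn a response to every minimum. Welfare is not concave, so a small rise in the floor can move the best wage a long way.
- **How much harder is learning when the minimum wage moves? Does a moving wage cap have the same effect?**

### Key Results

Let $J\le K$ be the number of statutory rates and $\lambda$ the weight on workers' surplus. Workers are adversarial. Table 1 gives the minimax regret against the best consistent wage rule (Definition 1).

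| Regulation | Profit ($\lambda=0$) | Welfare (fixed $0<\lambda<1$) |
|---|---|---|
| Floors, iid | $\Theta(K^{2/3}\log^{1/3}(1+J))$ | the same |
| Floors, adversarial | at least the above, and $\mathcal O(K^{2/3}\log^{2/3}(1+J))$ | the same |
| Floors and caps, adversarial | $\tilde\Theta(K^{2/3}+\sqrt{JK})$ | $\tilde\Theta(J^{1/3}K^{2/3})$ |

Table 1: Three Regulatory Regimes

- **Moving floors cost only a logarithmic factor, and this cost cannot be avoided.** For iid floors the rate is exact up to constants.
- **Moving caps separate profit from welfare.** With $J=K^{1/3}$, the two rates are $K^{2/3}$ and $K^{7/9}$ up to logarithms.
- One algorithm, with three choices of regulariser, gives all the upper bounds.

### Literature Review

- **Adaptive policy design.** Posted prices [Kleinberg and Leighton, 2003], taxation [Cesa-Bianchi et al., 2022] and wages [Gonzalez, 2023] have a fixed policy space. A separate learner for each floor gives $\tilde{\mathcal O}(J^{1/3}K^{2/3})$. Tempering, the surplus estimator and the one-market ingredients of our lower bounds come from these papers.
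- **Sleeping bandits.** With $B$ arms and arbitrary availability, regret against the best ranking is $\tilde\Theta(B\sqrt K)$ [Kleinberg et al., 2010]. On a wage grid this gives $\tilde{\mathcal O}(K^{3/4})$ for profit. Efficient learning is hard in general [Kanade and Steinke, 2014].
- **Restricted versions.** [Shayestehmanesh et al., 2019] treat shrinking action sets under full information. [Nguyen and Mehta, 2024] obtain near-optimal bounds for a different benchmark, per-action regret.
- **Tools.** We use power regularisers [Audibert and Bubeck, 2009] with a tuned exponent [Eldowa et al., 2023], scale-dependent weights [Bubeck et al., 2017], dynamic programming polytopes [Rahmanian and Warmuth, 2017] and chaining [Cesa-Bianchi et al., 2017].

## 2 Set-Up

- Worker $i\le K$ has productivity $u_i$ and reservation wage $v_i$, with $0\le v_i\le u_i\le1$. For $\lambda\in[0,1)$ and $G_i(x)=\mathbb 1(x\ge v_i)$, welfare is
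$$S_i(x)=G_i(x)(u_i-x)+\lambda\int_0^xG_i(y)\,dy\ \in[-1,1].$$
- The firm sees a legal range $I_i=[m_i,M_i]$ and offers $x_i\in I_i$. It observes $G_i(x_i)$, and observes $u_i$ if the worker accepts.
- The set $F\subseteq[0,1]$ of statutory rates is known, and $|F|\le J$. Under **floors**, $m_i\in F$ and $M_i=1$. Under **bands**, both endpoints lie in $F$.

Since $S_i(x)=G_i(x)\big(u_i-v_i-(1-\lambda)(x-v_i)\big)$, rounding a wage up is cheap:
$$S_i(x)\le S_i(x')+(x'-x)\qquad\text{for }x\le x'.\tag{1}$$

Some restriction such as $v_i\le u_i$ is needed. Without it, regret is linear already for iid workers, $\lambda=0$ and no regulation [Cesa-Bianchi et al., 2024, Theorem 1].

**Definition 1: Consistent Wage Rule.** A rule assigns a wage $c(I)\in I$ to every closed interval $I\subseteq[0,1]$. It is consistent if $c(I')\in I\subseteq I'$ implies $c(I)=c(I')$.

- A regulation that does not bind has no effect. This is the independence axiom of [Nash, 1950].
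- The smallest maximiser over $I$ of a fixed upper semicontinuous function is a consistent rule.

Regret is
$$\mathcal R_K=\mathbb E\Big[\sup_{c\text{ consistent}}\sum_iS_i(c(I_i))-\sum_iS_i(x_i)\Big].$$
For a constant range this is the regret of [Gonzalez, 2023]. We consider two environments.

- **Adversarial.** The sequence $(I_i,u_i,v_i)$ is arbitrary and fixed in advance.
- **Random floors.** The $m_i$ are iid from an unknown law on $F$, and $J=\infty$ is allowed. Worker $i$ is an arbitrary measurable function of $(i,m_i)$, fixed in advance. By averaging, upper bounds here also cover all iid triples $(m_i,u_i,v_i)$.

Throughout, $K\ge2$, $\Lambda=\log(1+\min\{J,K\})$, and $C$ is an absolute constant that may change between lines.

## 3 Equilibrium Convergence

**Observation 2: Best Replies Are Consistent.** Let workers be iid and independent of the legal ranges, and put $\bar S=\mathbb ES_i$. For every $\varepsilon>0$, the expected share of offers with $\bar S(x_i)<\max_{I_i}\bar S-\varepsilon$ is at most $\mathcal R_K/(\varepsilon K)$.

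*Proof.* Each $S_i$ is upper semicontinuous, and so is $\bar S$ by Fatou's lemma. Its smallest maximiser is consistent, so $\mathcal R_K\ge\sum_i\mathbb E[\max_{I_i}\bar S-\bar S(x_i)]$. Apply Markov's inequality. ∎

- **Interpretation.** With sublinear regret, almost all offers are approximate best replies, under correct beliefs, to the regulation then in force.

## 4 Algorithmic Bounds

### Algorithm

An *option* is a piece of a rule, such as "pay $x$ for all floors in this interval". A *design* consists of the following.

- A finite wage grid $X\ni1$. Let $\delta(x)$ be the distance from $x$ to the previous grid point (to $0$ for the first point), and $\Delta=\max\delta$.
- A finite set $\mathcal E$ of options, with wages $x(e)\in X$.
- Finitely many states $k$. Each has a set $\mathcal E_k$ of active options and a grid interval $X_k$ containing their wages.
- A nonempty polytope $Z\subseteq[0,1]^{\mathcal E}$ on which $z(\mathcal E_k)=1$ for all $k$. Here $z(A)=\sum_{e\in A}z_e$.
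- A list of blocks $A\subseteq\mathcal E$, with weights $w_A>0$ and exponents $\alpha_A\in[1/2,1)$. They define
$$\Psi(z)=\sum_A\frac{w_A}{\alpha_A(1-\alpha_A)}\,z(A)^{\alpha_A}.$$

**Algorithm 1: Tempered Rule Learning.** The input is a design and $\gamma\in(0,1/2]$. For $i=1,\dots,K$:

1. Choose $z_i\in Z$ minimising $\Phi_i(z)=\sum_{j<i}\langle z,\hat\ell_j\rangle-\Psi(z)$.
2. Observe $I_i$ and assign it a state $k_i$ with $X_{k_i}\subseteq I_i$.
3. Draw $x_i\in X_{k_i}$ from $P_i(x)=(1-\gamma)p_i(x)+\gamma/|X_{k_i}|$, where $p_i(x)=z_i(\{e\in\mathcal E_{k_i}:x(e)=x\})$.
4. From the feedback, compute
$$\hat a_i=\frac{2-G_i(x_i)(u_i-x_i)-\lambda x_i}{P_i(x_i)},\qquad \hat b_i=\frac{\lambda\,\delta(x_i)(1-G_i(x_i))}{P_i(x_i)}.$$
5. Set $\hat\ell_i(e)=\hat a_i\mathbb 1(x(e)=x_i)+\hat b_i\mathbb 1(x(e)\ge x_i)$ on $\mathcal E_{k_i}$, and $0$ elsewhere.

Section 7 gives the designs and the proofs. Step 1 is a convex program of size polynomial in $K$ and $J$, and in $K$ alone for random floors.

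### Upper Bounds

**Theorem 3: Random Floors.** For every $J\le\infty$, Algorithm 1 has a design with
$$\mathcal R_K\le CK^{2/3}\Lambda^{1/3}.$$

**Theorem 4: Adversarial Floors.** For every finite $J$, Algorithm 1 has a design with
$$\mathcal R_K\le CK^{2/3}\big(\Lambda\log(1+J)\big)^{1/3}.$$

- **Intuition.** A rule that pays $d$ above some floor must pay that same wage on an interval of floors of length $d$. It can do this only about $1/d$ times.
- The firm can therefore learn such a wage with a learning rate proportional to $1/d$. The bandit variance term, normally linear in the number of wages, becomes a harmonic sum.

### Lower Bound

**Theorem 5: The Logarithm Is Necessary.** For all $J$ and $K$ there is a set $F$ of at most $J$ floors with the following property. For every policy, some iid law of $(m,u,v)$ with $u=1$ gives
$$\mathcal R_K\ge(1-\lambda)K^{2/3}\Lambda^{1/3}/C.$$
The same bound holds in the adversarial environment for a nondecreasing floor sequence announced in advance.

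- The adversary lets labour supply depend on the floor, and hides the good wage at one of about $\Lambda$ distance scales above it.
- The firm has to search every scale, while the benchmark rule uses only one.

## 5 Structural Analysis

### Wage Caps

**Theorem 6: Adversarial Bands.** Let $2\le J\le K$ and
$$\Gamma=K^{2/3}+\sqrt{JK}+\lambda^{2/3}J^{1/3}K^{2/3}.$$
For every $F$, Algorithm 1 has a design with $\mathcal R_K\le C\,\Gamma\log^{3/2}K$. For some $F$, every policy has $\mathcal R_K\ge(1-\lambda)\Gamma/C$ on some sequence.

- On nested bands, a consistent rule can choose the bottom or the top of each band independently.
- A profit maximiser compares the two ends by offering them. A welfare maximiser must also measure labour supply between them, at wages it knows to be bad.
- This is the global information requirement of [Cesa-Bianchi et al., 2022] and [Gonzalez, 2023]. Under floors it leaves the minimax exponent unchanged. Under bands it raises the exponent.

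**Corollary 7: Interval Availability.** Consider $N\ge2$ ordered arms with rewards in $[0,1]$ and bandit feedback. An oblivious adversary chooses the rewards and an interval of available arms in each round. Regret $\mathcal O(\sqrt{NK}\log^{3/2}N)$ against the best ranking is attainable with one polynomial-size convex program per round.

Up to logarithms, this is the rate when all arms are always available.

## 6 Conclusion

- A moving minimum wage has a logarithmic learning cost, which is determined exactly for random floors.
- Adding a moving cap makes concern for workers' surplus polynomially more expensive than profit maximisation.
- Two gaps remain open: a factor $\log^{1/3}(1+J)$ for adversarial floors, and the logarithmic factors for bands.

## 7 Additional Material

### 7.1 Regret of Algorithm 1

**Lemma 8.** Suppose $\hat\ell_i=\sum_Ay_{iA}\mathbb 1_A$ with all $y_{iA}\ge0$. Then for every fixed $z^*\in Z$,
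$$\mathbb E\sum_i\Big[\sum_{e\in\mathcal E_{k_i}}z_e^*S_i(x(e))-S_i(x_i)\Big]\le(2\gamma+\Delta)K+\max_Z\Psi+\sum_i\mathbb E\sum_A\frac{y_{iA}^2\,z_i(A)^{2-\alpha_A}}{w_A}.$$

*Proof.* Discard blocks whose mass vanishes on all of $Z$. The others have $z_i(A)>0$, because $s^{\alpha_A}$ has infinite slope at $0$. Telescoping and $\Phi_{K+1}(z_{K+1})\le\Phi_{K+1}(z^*)$ give
$$\sum_i\langle z_i-z^*,\hat\ell_i\rangle\le\Psi(z_1)+\sum_i\big[\Phi_{i+1}(z_i)-\Phi_{i+1}(z_{i+1})\big].$$

Write $s=z_i(A)$ and $s'=z_{i+1}(A)$, and let $D_A$ be the Bregman divergence of the $A$-term of $-\Psi$. By optimality of $z_i$, the $i$th bracket is at most $\sum_A[y_{iA}(s-s')-D_A(s',s)]$.

A summand with $s'\ge s$ is nonpositive. If $s'<s$, then $D_A(s',s)\ge\frac12w_As^{\alpha_A-2}(s-s')^2$, so the summand is at most $y_{iA}^2s^{2-\alpha_A}/(2w_A)$.

Next put $a_i(x)=2-G_i(x)(u_i-x)-\lambda x\in[0,3]$, so that $S_i(x)=2-a_i(x)-\lambda\min\{x,v_i\}$. Averaging over the draw of $x_i$, an active option with wage $x$ has expected loss
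$$a_i(x)+\lambda\sum_{x'\in X_{k_i},\,x'\le x}\delta(x')\mathbb 1(x'<v_i).$$
Extending this sum to grid points below $X_{k_i}$ adds a term common to all active options. The extended sum lies in $[\min\{x,v_i\}-\Delta,\min\{x,v_i\}]$.

Common terms cancel, since $z_i(\mathcal E_{k_i})=z^*(\mathcal E_{k_i})=1$. The remaining bias costs at most $\Delta$ per round, and tempering costs at most $2\gamma$. ∎

For a family of blocks, call the maximum of its part of $\Psi$ its *range*. Call its part of the last expectation, in one round, its *variance*. We bound ranges by Hölder's inequality:
$$\sum_j\omega_js_j\le W\ \Longrightarrow\ \sum_j\omega_js_j^\alpha\le W^\alpha\Big(\sum_j\omega_j\Big)^{1-\alpha}.\tag{2}$$

### 7.2 The Floor Design

Let $B\ge2$ be a power of two, and let $n$ be the least power of two that is at least $\max\{2,\min\{J,B\}\}$. Put $D=B/n$, $\gamma=1/B$ and $X=\{1/B,2/B,\dots,1\}$.

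Each proof below supplies a list $f_1\le\dots\le f_N$ in $[0,1]$, with repeats allowed. The list contains $0,1/n,\dots,1$ and satisfies $\min\{N,B\}\le4n$. Put $L=4+\log_2N$ and $\alpha=1-1/L$, so that $N^{1/L}\le2$.

- **States.** Round $m_i$ up to the list. Choose $k_i$ uniformly among the indices with that value. Let $X_k=X\cap[f_k,1]$.
- **Options.** These are the triples $e=(l,r,x)$ with $l\le r$ and $x\in X\cap[f_r,f_r+2/n]$. Each $r$ has at most $2D+1\le3D$ wages. An option is active in state $k$ if $l\le k\le r$.
- **Polytope.** Let $\omega_e=\omega_{lr}=f_r-f_l+1/n\le2$ and
$$Z=\Big\{z\ge0:\ z(\mathcal E_k)=1\text{ for all }k,\ \ \sum_e\omega_ez_e\le5\Big\}.$$

**Rules give points of $Z$.** Write $c(m)=c([m,1])$. For $m\le m'$, consistency gives either $c(m')=c(m)$ or $c(m)<m'\le c(m')$. Hence $c$ is nondecreasing.

Let $g(k)$ be $c(f_k)$ rounded up to $X$, and consider a maximal run $[l,r]$ on which $g$ is constant. If $r<N$, then $c(f_r)<f_{r+1}\le f_r+1/n$. If $r=N$, then $g(r)=f_r=1$. In both cases $(l,r,g(r))$ is an option.

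There are at most $\min\{N,B\}\le4n$ runs, so their $\omega_{lr}$ sum to at most $5$. Their indicator vector therefore lies in $Z$.

**Surplus blocks.** These represent the $\hat b_i$ term. For each $\rho\in\{1,1/2,\dots,1/D\}$, cut $X$ into consecutive groups $Q$ of $\rho D$ wages. Each nonempty set $\{(l,r,x)\in\mathcal E:x\in Q\}$, for fixed $l,r,Q$, is a block. It has weight $\sigma\omega_{lr}\sqrt\rho$ and exponent $\alpha$.

For each $\rho$, at most $3N^2/\rho$ blocks partition $\mathcal E$. By (2) and $1/L\le1/4$, the range is at most
$$10\sigma L\sum_\rho\sqrt\rho\,(6N^2/\rho)^{1/L}\le C\sigma L.$$

Give coefficient $\hat b_i$ to the blocks with $l\le k_i\le r$ and $Q$ maximal among the groups contained in $[x_i,1]$. These partition the active options with wage at least $x_i$. A given block is used by at most $3\rho B\omega_{lr}$ values of $x_i$:

- if $\rho<1$, then $x_i$ lies in the parent of $Q$, which has $2\rho D$ wages;
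- if $\rho=1$, then $f_l\le x_i\le f_r+2/n$.

Each value $x$ contributes at most $1/(B^2P_i(x))\le1$ to $\mathbb E\hat b_i^2$. For each $\rho$, the active blocks have total mass $1$. So the variance is at most $(3B/\sigma)\sum_\rho\sqrt\rho\le11B/\sigma$.

With $\sigma=\sqrt{BK/L}$, the surplus blocks contribute at most
$$C\sqrt{BKL}\tag{3}$$
to Lemma 8. It remains to supply the list, and blocks for the $\hat a_i$ term.

### 7.3 Proof of Theorem 4

Use the list $F\cup\{0,1/n,\dots,1\}$. Either $J\le B$ and $N\le4n$, or $n=B$. Also $L\le C\log(1+J)$.

Add every singleton $\{e\}$ as a block, with weight $\sigma'\omega_e$ and exponent $\alpha$. By (2), the range is at most
$$10\sigma'L(6N^2D)^{1/L}\le C\sigma'LD^{1-\alpha}.$$

In state $k$, divide $X_k$ into strips $[f_k+(j-1)/n,\ f_k+j/n)$ for $1\le j\le n+1$. An active option with wage in strip $j$ has
$$\omega_e\ge\max\{1,j-2\}/n\ge j/(3n).$$
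A strip has at most $D$ wages, so $\sum_xp_i(x)^{1-\alpha}\le D^\alpha$ on it. Since $P_i\ge p_i/2$, the variance is at most
$$\sum_j\frac{3n}{\sigma'j}\sum_{x\in\text{strip }j}\frac{9\,p_i(x)^{2-\alpha}}{P_i(x)}\le\frac{CnD^\alpha\log n}{\sigma'}.$$

Optimise $\sigma'$ and combine (1), (3) and Lemma 8. This gives
$$\mathcal R_K\le C\big(K/B+\sqrt{BKL\log n}\big).$$
The theorem is trivial if $\Lambda\log(1+J)\ge K$. Otherwise take $B\asymp\big(K/(\Lambda\log(1+J))\big)^{1/3}$ and use $\log n\le C\Lambda$. ∎

### 7.4 Proof of Theorem 3

We use the following inequality [Massart, 1990]. For $t$ iid draws, the uniform distance $\varepsilon$ between the empirical and true distribution functions satisfies $\mathbb P(\varepsilon>s)\le2e^{-2ts^2}$. In particular, $\mathbb E\varepsilon\le2/\sqrt t$.

**The list.** Take $B\asymp(K/\Lambda)^{1/3}$. Offer wage $1$ to the first $\lceil K^{2/3}\rceil$ workers, and let $\varepsilon$ be the uniform distance for their floors. Condition on this sample and run Algorithm 1 on the remaining workers.

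List, with multiplicity, the points $0,1/n,\dots,1$ and the empirical $j/n$-quantiles for $1\le j\le n$. If $J\le B$, also list all of $F$. Then $N\le4n$ and $L\le C\Lambda$.

The floors rounded to a value listed $s$ times have empirical mass at most $(s+1)/n$. So each state has probability at most
$$q=2/n+2\varepsilon,\qquad\text{and}\qquad\mathbb Eq\le C/n.$$
An open gap between consecutive list values contains no quantile, so it also has probability at most $q$.

**Blocks.** Call $(r,x)$ the *arm* of option $(l,r,x)$, and $r-l+1$ its *length*. There are at most $3DN\le12B$ arms.

Let $d(t)$ be the largest power of two dividing $t$. For each arm and each $1\le t\le r$, let $A_t$ consist of the arm's options with length in $[t,t+d(t))$. If $2^j\le t<2^{j+1}$ and $d(t)=2^{j-h}$, give $A_t$ weight $\sigma'2^{j/2-3h/4}$ and exponent $1/2$.

In state $k\le r$, the arm's active options are those of length at least $s=r-k+1$. Iterating $t\mapsto t+d(t)$ from $s$ partitions them into blocks, as in a Fenwick tree. These blocks receive coefficient $\hat a_i$ when $x_i=x$.

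Each step at least doubles $d(t)$, so every visited $t$ satisfies $t-d(t)<s\le t$. Thus $A_t$ is used in at most $d(t)$ states.

**Range and variance.** Fix $z\in Z$, an arm and $j$. Let $Y$ be the mass of the arm's options with length in $[2^j,2^{j+1})$. For each $h$, the corresponding blocks are disjoint subsets of these options, and there are at most $2^h$ of them. By Cauchy–Schwarz, their part of $\Psi(z)$ is at most
$$4\sigma'2^{-h/4}\sqrt{2^jY}.$$

Now let $z=z_i$, and put $T_t=\sum_{t'\ge t}z_i(A_{t'})$, summing over the same blocks. In any state that uses $A_t$, we have $P_i(x)\ge T_t/2$. Moreover,
$$\sum_t\frac{z_i(A_t)^{3/2}}{T_t}\le\sum_t\frac{z_i(A_t)}{\sqrt{T_t}}\le2\sqrt Y.$$
The state $k_i$ is independent of $z_i$. So, given the past, the variance of these blocks is at most
$$q\,2^{j-h}\cdot\frac{36\sqrt Y}{\sigma'2^{j/2-3h/4}}=\frac{36q}{\sigma'}\,2^{-h/4}\sqrt{2^jY}.$$

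Both bounds are summable over $h$. There are at most $12BL$ pairs (arm, $j$), and over these pairs
$$\sum2^jY\le\sum_e\operatorname{length}(e)\,z_e=\sum_kz(\mathcal E_k)=N.$$
Hence $\sum\sqrt{2^jY}\le\sqrt{48BLn}$. The new blocks contribute at most $C(\sigma'+qK/\sigma')\sqrt{BLn}$ to Lemma 8. With $\sigma'=\sqrt{K/n}$, this has expectation at most $C\sqrt{BKL}$.

**The best rule in hindsight.** A rounded rule $g$ is determined by its set of arms, so there are at most $2^{12B}$ such rules. For each one, the variables $S_i(g(k_i))\in[-1,1]$ are independent. By Hoeffding's maximal inequality, moving the maximum over $g$ inside the expectation costs at most $C\sqrt{BK}$.

By (1),
$$S_i(c(m_i))\le S_i(g(k_i))+1/B+c(f_{k_i})-c(m_i).$$
If $J\le B$, the last difference vanishes. Otherwise $n=B$. For $m_i$ in an open gap $(f,f')$, the difference is at most $c(f')-c(f)$, and these increments sum to at most $1$.

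So, for every $c$ at once, the sum of the differences is at most the largest number of floors in one open gap. Massart's inequality for the remaining rounds bounds the expectation of that number by $K\,\mathbb Eq+C\sqrt K$.

Collecting terms,
$$\mathcal R_K\le C\big(K^{2/3}+K/B+\sqrt{BKL}\big)\le CK^{2/3}\Lambda^{1/3}.\qquad∎$$

### 7.5 Proof of Theorem 5

Let $h=\max\{1,\lfloor\log_2\min\{J,K^{1/4}\}\rfloor\}$. Let $B$ be the least power of two that is at least $2^{10}\max\{2^h,(K/h)^{1/3}\}$. Then $h\ge\Lambda/C$ and $B\le C(K/h)^{1/3}$. Put $\epsilon=(1-\lambda)/(2B)$.

**A flat market.** Let $u=1$. Let $v$ have distribution function $G_0(x)=\frac14(1-x)^{\lambda-1}$ on $[0,1/2]$, with the remaining mass at $1$. Expected welfare equals $1/4$ on $[0,1/2]$ and is no larger elsewhere.

Cut $[0,1/2)$ into $B$ equal cells. Across each cell $G_0$ rises by between $\epsilon/4$ and $\epsilon$. To *plant* a cell $[y,y')$ is to raise the distribution function to $G_0(y')$ on it. If at most $h$ cells are planted, expected welfare is

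- at least $1/4$ on $[0,1/2]$;
- at least $1/4+\epsilon/8$ at the left end of each planted cell;
- at most $1/4+\epsilon\,\mathbb 1(x\text{ is in a planted cell})+h\epsilon/(2B)$ at every $x$.

**Floors.** Let $F=\{j2^{-h-1}:0\le j<2^h\}$, or $F=\{0\}$ if $J=1$. Floors are iid uniform on $F$, or else run through $F$ in increasing order with counts as equal as possible.

A *node* $V$ is a dyadic subinterval of $[0,1/2)$ of depth $0,\dots,h-1$, with left half $V^-$ and right half $V^+$. Let $b_V\ge B2^{-h}$ be the number of cells in $V^+$, so that $\sum_Vb_V=hB/2$. Let $n_V=\#\{i:m_i\in V^-\}$. Since $Kb_V/B\ge1$, every case above satisfies
$$\mathbb En_V\ge\frac{Kb_V}{2B},\qquad\mathbb En_V^2\le4\Big(\frac{Kb_V}B\Big)^2.\tag{4}$$

**Workers.** Mark each node independently with probability $1/(2h)$. Each marked node $V$ independently picks a uniform cell $Q_V\subseteq V^+$. At floor $m$, plant $Q_V$ for every marked $V$ with $m\in V^-$. Given the floors and the planted cells, workers are independent.

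**The benchmark.** Form a set from $1/2$ and the left ends of the cells $Q_V$ for the inclusion-maximal marked nodes. The smallest maximiser of its indicator is a consistent rule. At floor $m$, it pays the first point of the set at or above $m$.

Maximal marked nodes are disjoint. So the rule gains at least $\epsilon/8$ whenever $m\in V^-$ for such a node $V$. A node is maximal marked with probability at least $1/(4h)$. By (4), the rule's expected total welfare is at least
$$K/4+\epsilon K/128.\tag{5}$$

**The firm.** Condition on the floor sequence and reveal it to the firm. For a cell $Q\subseteq V^+$, let $T_{VQ}\le n_V$ count the rounds with $m_i\in V^-$ and $x_i\in Q$. Put
$$\tau_{VQ}=\mathbb E[T_{VQ}\mid V\text{ unmarked}],\qquad\tau_V=\sum_Q\tau_{VQ}.$$
Each round is counted for at most one pair $(V,Q)$, and each node is unmarked with probability at least $1/2$. Hence $\sum_V\tau_V\le2K$.

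Compare the cases "$V$ is unmarked" and "$Q_V=Q$". Feedback differs only in the rounds counted by $T_{VQ}$. There the two acceptance probabilities lie in $[1/4,1/2]$ and differ by at most $\epsilon$. By the chain rule, the Kullback–Leibler divergence is at most $6\epsilon^2\tau_{VQ}$. Pinsker's inequality gives
$$\mathbb E[T_{VQ}\mid Q_V=Q]\le\tau_{VQ}+2\epsilon n_V\sqrt{\tau_{VQ}}.$$

The expected number of offers in planted cells is therefore at most
$$\frac1{2h}\sum_V\Big(\frac{\tau_V}{b_V}+2\epsilon n_V\sqrt{\frac{\tau_V}{b_V}}\Big)\le\frac{2^hK}B+\frac\epsilon h\sqrt{2K\sum_V\frac{n_V^2}{b_V}}.$$
By (4), $\mathbb E\sum_Vn_V^2/b_V\le2hK^2/B$. Averaging over floors and comparing with (5), we get
$$\mathcal R_K\ge\epsilon K\Big(\frac1{128}-\frac{2^h}B-\sqrt{\frac K{hB^3}}-\frac h{2B}\Big)\ge\frac{(1-\lambda)K}{512B}.$$

This bound holds on average over the marks and cells, so some realisation attains it. For the announced sequence, fix a realisation of the workers as well. ∎

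### 7.6 Proof of Theorem 6: Upper Bound

Assume $J\le K/2$, since otherwise the bound is trivial. Let $f_1<\dots<f_N$ enumerate $F\cup\{0,1/J,\dots,1\}$, so $N\le3J$. Form $X$ by cutting every gap into $D=\lceil K^{1/3}/J\rceil$ equal parts. Then $|X|\le ND$ and $\Delta\le1/(JD)$.

The *position* of a wage is the wage itself if it lies in $X$. Otherwise it is the midpoint of the gap of $X$ that contains the wage.

- **States** are the intervals $I=[f_k,f_{k'}]$, with $X_I=X\cap I$.
- **Options** are the triples $e=(l,r,y)$ with $y$ a position in $[f_l,f_r]$. The option's wage is $y$ rounded up to $X$. It is active on $I$ if $y\in I\subseteq[f_l,f_r]$.
- **Weights.** Let $s_1$ and $s_2$ count the points $f_l,\dots,f_r$ strictly left and strictly right of $y$. Put $\omega_e=1+\min\{s_1,s_2\}$.
- **Polytope.** Require $z\ge0$, $z(\mathcal E_I)=1$ for all $I$, and $\sum_e\omega_ez_e\le W:=N(2+\log_2N)$.

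**Rules give points of $Z$.** Start from $(l,r)=(1,N)$. Select $(l,r,y)$, where $y$ is the position of $c([f_l,f_r])$. Recurse on the $s_1$ points to its left and the $s_2$ points to its right.

A state $I$ descends this recursion until it first contains the selected position. That option is the only selected one active on $I$. By consistency, its wage is $c(I)$ rounded up.

The total weight $T(s)$ selected on $s\ge1$ points satisfies
$$T(s)\le1+\min\{s_1,s_2\}+T(s_1)+T(s_2),$$
where $T(0)=0$, $s_1+s_2\le s$ and $s_1,s_2<s$. The smaller side has at most $s/2$ points, so induction gives $T(s)\le2s-1+s\log_2s$. Thus $T(N)\le W$.

**Blocks.** Use the singletons, with weights $\sigma\omega_e$ and exponent $1-1/L$, where now $L=4+\log_2K$. We have $\sum_e\omega_e\le2N^4D\le K^C$. By (2), the range is at most $C\sigma LW$.

An option active on $I$ with wage $x$ has
$$\omega_e\ge\omega(x):=1+\min\big\{\#\{f_j\in I:f_j<x\},\ \#\{f_j\in I:f_j>x\}\big\}.$$
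Each value of $\omega(x)$ is taken by at most $2D$ wages. Also $\mathbb E\hat b_i^2\le\lambda^2\Delta|X|/\gamma\le3\lambda^2/\gamma$. Using $\hat\ell_i(e)^2\le2\hat a_i^2\mathbb 1(x(e)=x_i)+2\hat b_i^2$, the variance is at most
$$\frac{36}\sigma\sum_{x\in X_I}\frac1{\omega(x)}+\frac{6\lambda^2}{\sigma\gamma}\le\frac C\sigma\Big(DL+\frac{\lambda^2}\gamma\Big).$$

Optimising $\sigma$ in Lemma 8 and using (1),
$$\mathcal R_K\le C\Big(\gamma K+K^{2/3}+L\sqrt{JK(DL+\lambda^2/\gamma)}\Big).$$
Take $\gamma=\frac12\big((1+\lambda^2J)/K\big)^{1/3}$ and use $JD\le J+K^{1/3}$. ∎

**Proof of Corollary 7.** Let the list, the grid and the positions all be the $N$ arms. Take $D=1$, $L=4+\log_2N$, $\gamma=1/(2K)$ and $\hat b_i=0$. Let $\hat a_i$ be one minus the observed reward, divided by $P_i(x_i)$.

Every ranking induces a consistent rule on intervals, and there is no rounding or bias. The same calculation gives regret at most $1+C\sqrt{NKL^3}$. ∎

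### 7.7 Proof of Theorem 6: Lower Bound

The term $K^{2/3}$ follows from Theorem 5 with one floor, which uses the constant band $[0,1]$.

For the other terms, take $H=\lfloor J/2\rfloor$ nested bands with distinct endpoints. Their lower ends lie in $[0,1/8]$ and their upper ends in $[3/8,1/2]$.

Any choice of one endpoint per band comes from a consistent rule. To see this, number the bands from the outside in. Score the chosen endpoint of band $j$ by $2(H-j)+2$, its other endpoint by $2(H-j)+1$, and all other wages by $0$. Then take the smallest maximiser.

Impose each band for a phase of $T\ge K/(2H)$ workers, with an independent uniform sign $s$ for each phase. Let $u=1$ and $\beta=(1-\lambda)/288$. For the band $[m,M]$, draw reservation wages iid from the following distribution function.

| $x$ | $[0,m)$ | $[m,\frac16)$ | $[\frac16,\frac13)$ | $[\frac13,M)$ | $[M,1)$ |
|---|---|---|---|---|---|
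| $G(x)$ | $0$ | $\frac14$ | $\frac14+\beta+s\epsilon_1$ | $\frac14+2\beta$ | $g+s\epsilon_2$ |

Here $\epsilon_1,\epsilon_2\in[0,\beta]$. For $m\le x<M$, expected welfare satisfies
$$\bar S(x)\le\bar S(m)-\tfrac14(1-\lambda)(x-m)+2\beta\,\mathbb 1(x\ge\tfrac16)\le\bar S(m)-\beta\,\mathbb 1(x\ge\tfrac16).\tag{6}$$

Choose $g$ so that $\bar S(M)=\bar S(m)$ when $\epsilon_1=\epsilon_2=0$. By (6), $g\ge\frac14+3\beta$. Since $g(1-M)\le\frac14$, also $g\le\frac12$. So $G$ is a distribution function, and
$$\bar S(M)-\bar S(m)=s\theta,\qquad\theta=\lambda\epsilon_1/6+(1-M)\epsilon_2.$$

The benchmark takes the better endpoint, which is optimal in the band. If $s=1$, every wage other than $M$ loses at least $\theta$. If $s=-1$, the wage $M$ loses $\theta$. So the phase costs at least $\theta T/4$ whenever the two laws of the history through that phase are within total variation $1/2$. Earlier phases carry no information about $s$.

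**First choice of parameters.** Take $\epsilon_1=0$ and $\epsilon_2=\beta/\sqrt T$. The divergence between the two laws is at most $22\epsilon_2^2T=22\beta^2$. By Pinsker's inequality, the phase costs at least $\beta\sqrt T/8$.

**Second choice of parameters.** If $\lambda T\ge1$, take $\epsilon_2=0$ and $\epsilon_1=\beta(\lambda T)^{-1/3}$. Only offers in $[1/6,1/3)$ are informative. Let $\tau$ be their expected number when $s=1$.

- If $\tau\ge(\lambda T)^{2/3}$, then by (6) the phase costs at least $\beta(\lambda T)^{2/3}/2$.
- Otherwise the divergence is at most $22\epsilon_1^2\tau\le22\beta^2$, and the phase costs at least $\beta(\lambda T)^{2/3}/24$.

If $\lambda T<1$, the first choice already costs more than $\beta(\lambda T)^{2/3}/24$. Using the better choice in each phase and summing,
$$\mathcal R_K\ge\frac{1-\lambda}C\max\big\{\sqrt{JK},\ \lambda^{2/3}J^{1/3}K^{2/3}\big\}.$$
Some realisation of the signs and workers attains this average. ∎
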